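\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmset}[1]{\{-1,1\}^{#1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf Attaining the Hamming bound with entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary code of length $n$ that corrects one error has at most $2^n/(n+1)$ words.
We ask how many messages can be sent with zero probability of error when the $n$ bits remain classical, but the sender and receiver share entanglement.
For every odd $g$ and every sufficiently large $k$, we show that the answer at length $n=2^kg-1$ is exactly $\lfloor 2^n/(n+1)\rfloor$.
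If $g>1$, then every classical code of this length falls short by at least $2^n/(n+1)^g-1$ words.
An advantage appears already at length $11$, where entanglement allows at least $162$ messages and the optimal classical code has $144$ words.
The proof packs Hadamard cliques in the graphs of Bri\"et, Buhrman and Gijswijt, and uses a Kochen--Specker parity argument to make the packing exact.
\end{abstract}

\section{Introduction}

Suppose that $n$ bits are sent down a wire and that at most one of them is flipped on the way.
Two words can lead to the same received word precisely when they differ in at most two positions.
The confusability graph of this channel is therefore the graph $Q_n$ on $\{0,1\}^n$ whose edges are the pairs at Hamming distance one or two.
Its independence number $\alpha(Q_n)$, usually written $A(n,3)$, is the size of the largest single-error-correcting code.
The balls of radius one around the codewords are disjoint, which gives the bound of Hamming~\cite{Ham50},
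\[
\alpha(Q_n)\le \frac{2^n}{n+1}.
\]
Equality holds if and only if $n+1$ is a power of two.
Kabatyanskii and Panchenko~\cite{KP88} proved that the ratio of the two sides tends to one, but for most lengths the value of $\alpha(Q_n)$ is unknown.
\medskip

Cubitt, Leung, Matthews and Winter~\cite{CLMW10} discovered that shared entanglement can increase the number of messages that a classical channel carries without error.
For a channel with confusability graph $G$ this number is denoted by $\alpha_q(G)$.
Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR12} showed that even the asymptotic rate can increase.
Bri\"et, Buhrman and Gijswijt~\cite{BBG13} found such an increase in the Hamming cube.
Their graph $H_n$ consists of the even-weight words of odd length $n$, with edges at distance exactly $(n+1)/2$.
If $n+1$ is four times an odd prime and is the order of a Hadamard matrix, then a supply of disjoint Hadamard cliques bounds the entangled capacity of $H_n$ from below, and a polynomial of Frankl and Wilson~\cite{FW81} bounds its Shannon capacity from above.

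The noise described by $H_n$ is unusual: it confuses words that are far apart, and never words that are close.
This suggests a question.
\emph{Does entanglement also improve ordinary error-correcting codes, and if so, how large can they become?}
The question differs from those studied under the name of entanglement-assisted codes~\cite{BDH06,PG23}, where quantum systems pass through the channel.
Here only bits do.
We are not aware of any earlier length and minimum distance for which an advantage was proved.

The connection between Hadamard matrices and Hamming balls is known.
Tao's counterexample to Fuglede's conjecture~\cite{Tao04} starts from the observation that a ball of radius one in $\F_2^{11}$ has an orthogonal basis of characters, although it does not tile the space.
Luo, Ning and Zhang~\cite{LNZ25} used designs to determine the quantum chromatic number of the distance-two graph of the cube for infinitely many lengths.
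We use an orthogonal representation of the same kind.
The work lies in dividing the represented words among the messages with no waste.

\section{Our results}

Our main result determines $\alpha_q(Q_n)$ whenever the power of two in $n+1$ is large enough in terms of the odd part.
It does not depend on the Hadamard conjecture.

\begin{theorem}\label{thm:main}
For every odd positive integer $g$ there is a $k_0$ such that, for $k\ge k_0$ and $n=2^kg-1$,
\[
\alpha_q(Q_n)=\Big\lfloor \frac{2^n}{n+1}\Big\rfloor .
\]
For these $n$ and every prime $p$ dividing $g$, we have $\alpha_q(Q_n)-\alpha(Q_n)>2^n/(n+1)^p-1$.
\end{theorem}

We make no attempt to optimize $k_0$.
The next theorem gives an advantage at explicit lengths.
A \emph{Hadamard order} is an integer $h\ge4$ for which an $h\times h$ Hadamard matrix exists.

\begin{theorem}\label{thm:explicit}
We have $\alpha_q(Q_{11})\ge162$.
Moreover, $\alpha_q(Q_{2h-1})>\alpha(Q_{2h-1})$ for every Hadamard order $h$ that is neither a power of two nor of the form $4p$ with $p\ge5$ prime.
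\end{theorem}

For comparison, Johnson's bound~\cite{Joh62} gives $\alpha(Q_{11})\le160$, and \"Osterg\aa rd, Baicheva and Kolev~\cite{OBK99} proved that $\alpha(Q_{11})=144$.
If the channel is used repeatedly, with at most one error in each block of $n$ bits, then we can treat every Hadamard order.

\begin{theorem}\label{thm:blocks}
Let $n+1$ be a fixed Hadamard order. Then, as $k\to\infty$,
\[
\alpha_q(Q_n^{\boxtimes k})=(1-o(1))\Big(\frac{2^n}{n+1}\Big)^k .
\]
In particular, the entangled capacity of $Q_n$ is $2^n/(n+1)$.
If $n+1$ is not a power of two, then $\alpha_q(Q_n^{\boxtimes k})>\alpha(Q_n^{\boxtimes k})$ for all large $k$.
\end{theorem}

The difference in Theorem~\ref{thm:main} is exponentially large, but the ratio $\alpha_q(Q_n)/\alpha(Q_n)$ tends to one, by~\cite{KP88}.
We do not know whether the Shannon capacity of some $Q_n$ is smaller than its entangled capacity.

The theorems follow from three lemmas. The first collects the constructions.

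\begin{lemma}\label{lem:lower}
The following bounds hold.
\begin{enumerate}
\item If $g$ is odd, $k$ is large enough in terms of $g$, and $n=2^kg-1$, then $\alpha_q(Q_n)\ge\lfloor2^n/(n+1)\rfloor$.
\item If $h$ is a Hadamard order and $h-1\le n\le2h-1$, then $\alpha_q(Q_n)>2^n/(2h)-2^{h-2}$.
\item $\alpha_q(Q_{11})\ge162$.
\item If $n+1$ is a Hadamard order and $\eta=\sqrt{2nk/2^k}<1$, then $\alpha_q(Q_n^{\boxtimes k})\ge\lfloor(1-\eta)(2^n/(n+1))^k\rfloor$.
\end{enumerate}
\end{lemma}

The other two are upper bounds. Write $V(n,r)=\binom n0+\dots+\binom nr$.

\begin{lemma}\label{lem:hamming}
For all positive integers $n$ and $k$, we have $\alpha_q(Q_n^{\boxtimes k})\le(2^n/(n+1))^k$.
\end{lemma}

\begin{lemma}\label{lem:classical}
If an odd prime $p$ divides $n+1$, then for every $k\ge1$,
\[
\alpha(Q_n^{\boxtimes k})\le\Big(1-\frac1{V(n,p-1)}\Big)\Big(\frac{2^n}{n+1}\Big)^k .
\]
\end{lemma}

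Theorems~\ref{thm:main} and~\ref{thm:blocks} are immediate from these lemmas and the estimate $V(n,p-1)\le(n+1)^{p-1}$.
For the second part of Theorem~\ref{thm:explicit}, put $N=2h$.
If $h=12$, then the lemmas give $\alpha_q(Q_{23})>348501$ and $\alpha(Q_{23})\le348263$.
In all other cases $N$ has an odd prime divisor $p\le N/16$, and so $N\ge48$.
The entropy bound on binomial sums gives $V(N-1,p-1)\le2^{0.338N}$.
Classical codes thus miss the Hamming bound by at least $2^{0.662N-1}/N$, which exceeds $2^{N/2-2}=2^{h-2}$.

\section{The entangled independence number}

We use the following definition from~\cite{CLMW10}, in the notation of~\cite{BBG13}.

\begin{definition}\label{def:alpha}
For a graph $G$, let $\alpha_q(G)$ be the largest $M$ for which some Hilbert space carries positive semidefinite operators $\rho$ and $\rho(u)_i$, for $u\in V(G)$ and $1\le i\le M$, such that $\Tr\rho=1$ and
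\begin{enumerate}
\item $\sum_u\rho(u)_i=\rho$ for every $i$,
\item $\rho(u)_i\rho(v)_j=0$ whenever $i\ne j$ and $u,v$ are equal or adjacent.
\end{enumerate}
\end{definition}

To send message $i$, the sender measures her part of an entangled state and transmits the outcome~$u$.
This leaves the receiver with the unnormalized state $\rho(u)_i$, and the second condition lets him recover $i$ from the channel output.
It is shown in~\cite{CLMW10} that $\alpha_q(G)$ is the largest number of messages that can be sent without error in one use of the channel.

Several uses are described by the strong power $G^{\boxtimes k}$, in which two distinct $k$-tuples are adjacent if they are equal or adjacent in every coordinate.
The \emph{entangled capacity} of $G$ is $\lim_k\alpha_q(G^{\boxtimes k})^{1/k}$.
The \emph{Shannon capacity} is the same limit with $\alpha$ in place of $\alpha_q$.

\section{Preliminaries}

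\paragraph{Notation.}
\begin{itemize}
\item A \emph{sign vector} of length $d$ is an element of $\pmset d$. The all-ones vector is $\one$.
\item We write $u\cdot v$ for the inner product and $uv$ for the entrywise product.
\item Multisets are written as formal sums with nonnegative integer coefficients. Entrywise products and tensor products are extended bilinearly to formal sums.
\item For $t$ a power of two, $S_t$ is the set of columns of the Sylvester Hadamard matrix of order $t$. It is a group under the entrywise product.
\end{itemize}

\paragraph{Bases and frames.}
By a \emph{basis} we mean a set of $d$ pairwise orthogonal sign vectors of length $d$, that is, the columns of a Hadamard matrix.
A \emph{frame} is a nonempty finite multiset $F$ of sign vectors of the same length such that
\[
\sum_{v\in F}vv^{\mathsf T}=|F|\,I .
\]
Every basis is a frame, and a tensor product of frames is a frame.
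We obtain frames of prescribed sizes from the following result.

\begin{theorem}[Seberry~\cite{Seb76}]\label{thm:seberry}
For every positive integer $r$, a Hadamard matrix of order $2^br$ exists for all sufficiently large $b$.
\end{theorem}

\paragraph{Sign groups.}
A \emph{sign group} of length $d$ is a subgroup $\Gamma$ of $\pmset d$ that contains a basis and whose elements all have first entry $1$.
The tensor product of two sign groups is a sign group, isomorphic to their direct product.
We write $U_\Gamma$ for the sum of all elements of $\Gamma$ in the group ring $\Z[\Gamma]$.
If $C\subseteq\Gamma$ is a basis, then so is every translate $\gamma C$, and
\begin{equation}\label{eq:translates}
\sum_{\gamma\in\Gamma}\gamma C=d\,U_\Gamma .
\end{equation}
Hence every element of $\Gamma$ lies in a basis, and $U_\Gamma$ is a frame.

For a Hadamard order $d$, let $E_d$ be the group of the $2^{d-2}$ sign vectors of length $d$ with first entry $1$ and an even number of entries $-1$.
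It contains the columns of a normalized Hadamard matrix, since $4$ divides $d$, and so it is a sign group.
Its elements are the vertices of the graph $H_{d-1}$ of~\cite{BBG13}, and its bases are the $d$-cliques of that graph.

\section{Lower bounds on the entangled independence number}

The method of~\cite{CLMW10,LMMOR12,BBG13} assigns a clique to each message.
We need the slight extension in which a message may be assigned any frame.

\begin{proposition}\label{prop:frames}
Let $f:V(G)\to\pmset d$ map adjacent vertices to orthogonal vectors.
If the multiset $\sum_uf(u)$ contains a sum of $M$ frames, then $\alpha_q(G)\ge M$.
\end{proposition}

\begin{proof}
Choose disjoint sets $W_1,\dots,W_M\subseteq V(G)$ whose images, counted with multiplicity, are the given frames.
Let $\rho=I/d$.
Put $\rho(u)_i=f(u)f(u)^{\mathsf T}/(d|W_i|)$ for $u\in W_i$, and $\rho(u)_i=0$ otherwise.
The frame identity gives the first condition of Definition~\ref{def:alpha}.
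Disjointness and orthogonality give the second.
\end{proof}

The first item of Lemma~\ref{lem:lower} comes from the next two lemmas.
One represents $Q_n$ by many copies of a small sign group, and the other divides these copies into frames.

\begin{lemma}\label{lem:rep}
Let $\Gamma$ be a sign group of length $d$ and let $t$ be a power of two.
Assume that $t\ge2d$, or that $\Gamma$ is generated by a basis containing $\one$.
If $\log_2(t|\Gamma|)\le n\le td-1$, then there is a surjective homomorphism $f:\F_2^n\to\Gamma\otimes S_t$ that maps adjacent vertices of $Q_n$ to orthogonal vectors.
Consequently, if $m=2^n/(t|\Gamma|)$ and $mU_\Gamma$ contains a sum of $M$ frames, then $\alpha_q(Q_n)\ge M$.
\end{lemma}

\begin{lemma}\label{lem:partition}
For every odd positive integer $g$ there is a sign group $\Gamma$, whose length $d$ is $g$ times a power of two, with the following property.
For every sufficiently large power of two $m$, the multiset $mU_\Gamma$ is a sum of $\lfloor m|\Gamma|/d\rfloor$ frames.
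\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}, item 1]
Take $\Gamma$ and $d$ from Lemma~\ref{lem:partition}.
For large $k$, the number $t=2^kg/d$ is a power of two with $t\ge2d$, and $m=2^{td-1}/(t|\Gamma|)$ is a power of two that tends to infinity with $k$.
Since $m|\Gamma|/d=2^n/(n+1)$, the claim follows from Lemma~\ref{lem:rep}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $C\subseteq\Gamma$ be a basis containing $\one$.
For any elements $\gamma_s\in\Gamma$, indexed by $s\in S_t$ and with $\gamma_{\one}=\one$, the set
\[
B=\bigcup_{s\in S_t}(\gamma_sC)\otimes s
\]
is a basis of length $td$ containing $\one$.
We can arrange that $B$ generates $\Gamma\otimes S_t$.
If $C$ generates $\Gamma$, take all $\gamma_s=\one$.
If $t\ge2d$, take $\gamma_s=\one$ for $\log_2t$ generators $s$ of $S_t$.
There remain $t-1-\log_2t\ge d-1$ indices, enough for the other $\gamma_s$ to include generators of $\Gamma$.

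Choose distinct $b_1,\dots,b_n\in B\setminus\{\one\}$ that generate $\Gamma\otimes S_t$, and define
\[
f(x)=b_1^{x_1}\cdots b_n^{x_n}.
\]
If $x$ and $y$ differ only in position $i$, then $f(x)\cdot f(y)=b_i\cdot\one=0$.
If they differ exactly in positions $i$ and $j$, then $f(x)\cdot f(y)=b_i\cdot b_j=0$.
Every fibre of $f$ has size $m$, so $\sum_xf(x)=mU_\Gamma\otimes S_t$.
Tensor each of the $M$ frames with $S_t$ and apply Proposition~\ref{prop:frames}.
\end{proof}

We turn to Lemma~\ref{lem:partition}.
For $g>1$, divisibility rules out a partition into bases alone, as it does for the whole cube~\cite{CT16}.
We will use bases and one frame with fewer than $2d$ vectors.
Following Graver and Jurkat~\cite{GJ73} and Wilson~\cite{Wil73} in the theory of designs, we first allow negative multiplicities, and then remove them by increasing $m$.

Let $L(\Gamma)$ be the additive subgroup of $\Z[\Gamma]$ generated by the differences $C-C'$ of bases in $\Gamma$.
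It is an ideal, because translates of bases are bases.
Call $A=\sum_vA_v\,v\in\Z[\Gamma]$ \emph{null} if $\sum_vA_v\,vv^{\mathsf T}=0$.
All elements of $L(\Gamma)$ are null.
The next proposition gives a converse, up to a power of two.
Its proof uses the switching of a closed quadruple in a Hadamard matrix~\cite{Orr08}.

\begin{proposition}\label{prop:null}
Let $h$ be a Hadamard order and let $E=E_{4h}$.
If $A\in\Z[E]$ is null, then $8|E|A\in L(E)$.
\end{proposition}

\begin{proof}
Extend each character $\chi$ of $E$ linearly to $\Z[E]$, and let $e_\chi$ be the formal sum $\sum_v\chi(v)\,v$.
For every $A'\in\Z[E]$ we have
\begin{equation}\label{eq:fourier}
A'e_\chi=\chi(A')e_\chi,\qquad |E|A'=\sum_\chi\chi(A')e_\chi .
\end{equation}
It therefore suffices to show that $8e_\chi\in L(E)$ whenever $\chi(A)\ne0$.

Write $\chi(v)=\prod_{i\in T}v_i$.
On $E$, this function does not change if we add the first coordinate to $T$, remove it from $T$, or replace $T$ by its complement.
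So we may assume that $|T|$ is even and at most $2h$.
If $|T|\le2$, then $\chi(A)=0$ because $A$ is null.

Otherwise $4\le|T|\le4(h-1)$, and $|T|$ is a sum of four positive odd numbers less than $h$.
We can thus identify the coordinates with $\{1,\dots,h\}\times\{1,\dots,4\}$ in such a way that the first coordinate is $(1,1)$ and $T$ meets each set $\{1,\dots,h\}\times\{l\}$ in an odd number of points.
Then $\chi(\one\otimes s)=s_1s_2s_3s_4$ for $s\in\pmset4$.
This product is $1$ on $S_4$, and it is $-1$ on the basis $S_4'=(1,1,1,-1)S_4$.

Let $C\subseteq E_h$ be a basis containing $\one$ and put $B=C\otimes S_4$.
Obtain $B'$ from $B$ by replacing $\one\otimes S_4$ with $\one\otimes S_4'$, which spans the same subspace.
Both $B$ and $B'$ are bases, and both lie in $E$ since $h$ is even.
We have $\chi(B-B')=8$, so that $8e_\chi=(B-B')e_\chi\in L(E)$ by~\eqref{eq:fourier}.
\end{proof}

It remains to remove the factor $8|E|$.
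Let $P$ be the sign group of all sign vectors of length $16$ with first entry $1$.
We place inside $P$ the Kochen--Specker set of Cabello, Estebaranz and Garc\'ia-Alcaine~\cite{CEG96}, which comes from the square of Mermin and Peres~\cite{Mer90,Per90}.

\begin{proposition}\label{prop:parity}
There are nine bases $D_1,\dots,D_9\subseteq P$ such that $D_1+\dots+D_9\in2\Z[P]$.
\end{proposition}

\begin{proof}
Let $X=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$, $Z=\big(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\big)$ and $Y=XZ$, and consider the array
\[
\begin{array}{ccc}
I\otimes Z&Z\otimes I&Z\otimes Z\\
X\otimes I&I\otimes X&X\otimes X\\
-X\otimes Z&-Z\otimes X&-Y\otimes Y
\end{array}
\]
of real symmetric involutions.
The three entries $O_1,O_2,O_3$ of any line (row or column) commute.
Their product is $I$ for a row and $-I$ for a column.
Each line has four orthonormal joint eigenvectors in $\R^4$.
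The projection onto the one with eigenvalues $\epsilon_1,\epsilon_2,\epsilon_3$ is $(I+\epsilon_1O_1+\epsilon_2O_2+\epsilon_3O_3)/4$.
Taking the trace of a product of two such projections shows that $|v\cdot w|=1/2$ if $v$ and $w$ belong to distinct parallel lines.

For each entry $O$ of the array, take the two vectors of its row on which $O=-1$ and the two vectors of its column on which $O=1$.
This gives nine orthonormal quadruples.
A vector of a row has an even number of eigenvalues $-1$, and a vector of a column has an even number of eigenvalues $1$.
Hence each vector is used an even number of times.

We now pass to sign vectors.
Let $R$ range over the sixteen tensor products of two matrices from $\{I,X,Y,Z\}$, and define $\Phi(v,w)=(2v^{\mathsf T}Rw)_R\in\R^{16}$.
The matrices $R/2$ are orthonormal for the trace inner product and span all $4\times4$ matrices, so
\begin{equation}\label{eq:phi}
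\Phi(v,w)\cdot\Phi(v',w')=16\,(v\cdot v')(w\cdot w').
\end{equation}
Each $R$ is orthogonal and commutes or anticommutes with each entry of the array.
It therefore permutes the vectors of any line, up to signs.
It follows that $\Phi(v,w)$ is a sign vector if $v$ and $w$ belong to distinct parallel lines.

Fix, for every line, another line parallel to it.
Replace each vector $v$ of the first line by the four vectors $\pm\Phi(v,w)$, where $w$ belongs to the second line and the sign makes the first entry $1$.
By~\eqref{eq:phi}, the nine quadruples become bases in $P$.
Every vector is still used an even number of times.
\end{proof}

The parity relation lets us divide by two, at the price of a tensor factor.

\begin{proposition}\label{prop:halve}
For sign groups $\Gamma$ and $\Gamma'$, both $L(\Gamma)\otimes\Z[\Gamma']$ and $\Z[\Gamma]\otimes L(\Gamma')$ lie in $L(\Gamma\otimes\Gamma')$.
Moreover, if $A\in\Z[\Gamma]$ and $2A\in L(\Gamma)$, then $A\otimes D_1\in L(\Gamma\otimes P)$.
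\end{proposition}

\begin{proof}
Let $C,C'\subseteq\Gamma$ be bases and let $w\in\Gamma'$.
Choose a basis $D\subseteq\Gamma'$ containing $w$.
Replacing $C\otimes w$ with $C'\otimes w$ in the basis $C\otimes D$ gives another basis, so $(C-C')\otimes w\in L(\Gamma\otimes\Gamma')$.
This proves the first inclusion, and the second is symmetric.

Now write $D_1+\dots+D_9=2W$.
Then $D_1=2(W-4D_1)+\sum_{i=1}^9(D_1-D_i)$, and hence
\[
A\otimes D_1=(2A)\otimes(W-4D_1)+\sum_{i=1}^9A\otimes(D_1-D_i).
\]
All terms on the right lie in $L(\Gamma\otimes P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
By Theorem~\ref{thm:seberry}, fix $b\ge2$ such that $2^br$ is a Hadamard order for every integer $r$ with $g\le r<2g$.
Put $h=2^bg$ and $E=E_{4h}$, and fix a basis $B\subseteq E$.
For each such $r$, take the first $h$ rows of a normalized Hadamard matrix of order $2^br$.
The columns of this submatrix form a frame.
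Tensoring it with $S_4$ gives a frame $F_r$ in $E$ of size $2^{b+2}r$.

Write $8|E|=2^a$, and put
\[
P'=P^{\otimes a},\qquad D=D_1^{\otimes a},\qquad \Gamma=E\otimes P',\qquad d=4h\cdot16^a .
\]
By Proposition~\ref{prop:null} and $a$ applications of Proposition~\ref{prop:halve},
\begin{equation}\label{eq:stable}
A\otimes D\in L(\Gamma)\quad\text{for every null }A\in\Z[E].
\end{equation}

Let $m$ be any positive multiple of $16^a$ and put $m'=m|P'|/16^a$.
By~\eqref{eq:translates}, we have $mU_{P'}\equiv m'D$ modulo $L(P')$.
Since $|E|=2^{4h-2}$ is divisible by $2^{b+2}$, there are integers $c$ and $r$, with $g\le r<2g$, such that $m'|E|=|F_r|+4hc$.
As $U_E$, $F_r$ and $B$ are frames, the element $m'U_E-F_r-cB$ is null.
Proposition~\ref{prop:halve} and~\eqref{eq:stable} now give
\[
mU_\Gamma\equiv m'U_E\otimes D\equiv F_r\otimes D+c\,(B\otimes D)\pmod{L(\Gamma)} .
\]
Thus there are integers $c_C$, indexed by the bases $C\subseteq\Gamma$, such that
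\begin{equation}\label{eq:signed}
mU_\Gamma=F+\sum_Cc_C\,C,\qquad\text{where $F$ is a frame and }d\le|F|<2d .
\end{equation}

By translation invariance, the sum of all bases in $\Gamma$ equals $\lambda U_\Gamma$ for some positive integer $\lambda$.
Adding this identity to~\eqref{eq:signed} increases $m$ by $\lambda$ and every $c_C$ by one.
Fix one instance of~\eqref{eq:signed} for each residue class modulo $\lambda$ that contains a multiple of $16^a$.
From these finitely many instances we obtain~\eqref{eq:signed}, with all $c_C\ge0$, for every sufficiently large multiple $m$ of $16^a$.
This includes all large powers of two.
The number of frames on the right-hand side is $1+(m|\Gamma|-|F|)/d=\lfloor m|\Gamma|/d\rfloor$.
\end{proof}

The remaining constructions need only translates of a single basis, together with two further frames at length $11$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}, item 2]
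Let $\Gamma\subseteq E_h$ be generated by a basis containing $\one$, so that $|\Gamma|\le2^{h-2}$.
Apply Lemma~\ref{lem:rep} with $t=2$.
By~\eqref{eq:translates}, the multiset $mU_\Gamma$ contains a sum of $|\Gamma|\lfloor m/h\rfloor$ bases.
This number exceeds $|\Gamma|m/h-|\Gamma|\ge2^n/(2h)-2^{h-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}, item 3]
Appending a parity bit identifies $Q_{11}$ with the graph on the even-weight words of length $12$ with edges at distance two.
Let $b_1,\dots,b_{12}$ be the columns of a normalized Hadamard matrix, and put $f(z)=b_1^{z_1}\cdots b_{12}^{z_{12}}$ for $z\in\F_2^{12}$.
Words at distance two have orthogonal images.
So the twelve words at distance one from an odd-weight word $c$ are mapped to a basis $B_c$.
Summing over all $c$ shows that the image of the set of even-weight words, counted with multiplicity, is a frame.
Each row of the matrix has zero or six entries $-1$, so $b_1\cdots b_{12}=\one$ and complementary words have the same image.

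Consider the ten triples
\[
123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246,
\]
viewed as vectors in $\F_2^6$.
Every two-element set lies in exactly two of them, and every four-element set contains exactly two of them.
Call $(x,y)\in\F_2^6\times\F_2^6$ a \emph{centre} if $x+y$ is one of the triples and $y$ has even weight.
There are $320$ centres. They have odd weight and form $160$ complementary pairs.

Let $(x,y)$ have even weight.
For each $l$ such that flipping bit $l$ of $x+y$ gives one of the triples, exactly one of the two words obtained by flipping $x_l$ or $y_l$ is a centre.
So $(x,y)$ is at distance one from two centres if $x+y$ has weight two or four, and from no centre otherwise.
Complementary centres $c$ have the same basis $B_c$.
It follows that the image of the $1920$ words of the first kind is a sum of $160$ bases.

By subtraction, the image of the other $128$ words is a frame.
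These words form complementary pairs, so their image is a sum of two equal frames.
Proposition~\ref{prop:frames} gives $162$ messages.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}, item 4]
Let $\Gamma\subseteq E_{n+1}$ be generated by a basis $C$ containing $\one$, and take $f$ from Lemma~\ref{lem:rep} with $t=1$.
The map $(x_1,\dots,x_k)\mapsto f(x_1)\otimes\dots\otimes f(x_k)$ sends adjacent vertices of $Q_n^{\boxtimes k}$ to orthogonal vectors.
It covers each element of $\Gamma^{\otimes k}$ exactly $m=(2^n/|\Gamma|)^k\ge2^k$ times.

Choose $\lfloor(1-\eta)(2^n/(n+1))^k\rfloor$ independent, uniformly random translates of $C^{\otimes k}$ in $\Gamma^{\otimes k}$.
The number of them that contain a given vector is binomial, with mean $\mu\le(1-\eta)m$.
By the Chernoff bound, it exceeds $m$ with probability at most
\[
e^{-\mu}(e\mu/m)^m\le e^{m(\eta+\ln(1-\eta))}\le e^{-m\eta^2/2}\le e^{-nk}.
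\]
There are fewer than $2^{nk}$ vectors, so for some choice none is used more than $m$ times.
Proposition~\ref{prop:frames} completes the proof.
\end{proof}

\section{Upper bounds}

Lemma~\ref{lem:hamming} is a case of the fractional packing bound of Cubitt, Leung, Matthews and Winter~\cite{CLMW11}.
We include a short proof.

\begin{proof}[Proof of Lemma~\ref{lem:hamming}]
Take operators as in Definition~\ref{def:alpha} for $Q_n^{\boxtimes k}$, with $M$ messages.
For a vertex $c$, let $K_c$ be the product of the balls of radius one around its $k$ blocks.
This is a clique, so the operators $\tau_i=\sum_{u\in K_c}\rho(u)_i$ have pairwise orthogonal support projections $\Pi_i$.
Since $\rho-\tau_i$ is positive semidefinite,
\[
\sum_i\Tr\tau_i\le\sum_i\Tr(\Pi_i\rho)\le1 .
\]
Every vertex lies in $K_c$ for $(n+1)^k$ choices of $c$.
Summing over $c$ gives $M(n+1)^k\le2^{nk}$.
\end{proof}

For classical codes we use the Frankl--Wilson polynomial that bounds the Shannon capacity in~\cite{BBG13}, now read as an element of a group algebra.
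The resulting congruence is of a known kind.
Habsieger~\cite{Hab97} used such congruences for covering codes, and for $p=3$ Johnson's bound~\cite{Joh62} has a better constant.

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
First let $k=1$.
We work in $\F_p[v_1,\dots,v_n]/(v_1^2-1,\dots,v_n^2-1)$, and identify a set of words $x$ with the sum of the monomials $v_1^{x_1}\cdots v_n^{x_n}$.
The ball of radius one around zero is $\beta=1+v_1+\dots+v_n$.
Since $p$ is odd, we have $\beta^p=\beta$.
Hence $\phi=1-\beta^{p-1}$ satisfies $\phi\beta=0$.
The sum $U$ of all words satisfies $\beta U=(n+1)U=0$, and so $\phi U=U$.

Let $A$ be an independent set in $Q_n$, and let $W$ be the set of words at distance at least two from $A$.
Then $U=\beta A+W$.
Multiplying by $\phi$ gives $U=\phi W$.
The left-hand side has $2^n$ monomials, whereas $\phi$ has at most $V(n,p-1)$.
Therefore every packing of balls of radius one leaves a fraction at least $1/V(n,p-1)$ of the words uncovered.

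An independent set in $Q_n^{\boxtimes k}$ gives a packing of products of $k$ such balls.
After fixing the last $k-1$ blocks, we see a packing of balls in the first block.
So the same fraction of $(\F_2^n)^k$ is uncovered, and the bound follows.
\end{proof}

\end{document}
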